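# Penalized Stochastic Gradient Methods with Polylogarithmic Dependence on Accuracy for Linearly Constrained Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex sum of $\ell$ smooth terms and a proximable term, subject to $m$ linear inequalities of rank $r$. Li, Grigas and Atamtürk gave a complexity bound of order $\tilde O(1/\sqrt\epsilon)$ for this problem. Under their assumptions, we obtain the same primal and dual guarantees with $\tilde O(N+\sqrt{N\kappa})$ expected vector operations, where $N=\ell+m+r^2$ and $\kappa$ is the condition number. Every component gradient, every proximal step and every use of a constraint is charged. The bound is polylogarithmic in $1/\epsilon$ and in the size of the multipliers, and it involves no Hoffman constant, singular value or minimum slack. The remaining work consists of auxiliary problems described by $\tilde O(r^2)$ numbers. The method combines an adaptive penalty with a screening procedure that keeps a running average nearly feasible without scanning the constraints at each step.

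## 1. Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n}\ F(x)=f(x)+\psi(x),\quad f=\frac1\ell\sum_{i=1}^{\ell}f_i,\qquad\text{s.t.}\quad a_i^Tx\le b_i,\ \ i=1,\dots,m. \tag{1.1}
$$

Each $f_i$ is convex and $L$-smooth, $\psi$ is accessed through its proximal map, and $F$ is $\mu$-strongly convex. Let $A$ be the matrix with rows $a_i^T$, and write $r=\operatorname{rank}A$ and $\kappa=L/\mu$. In hard-margin classification and shape-constrained regression, $m$ is often far larger than $r$.

Let $\xi$ bound the entries of an optimal multiplier. The main theorem of Li, Grigas and Atamtürk [10, Theorem 4.2] states that a nested softplus penalty method reaches distance $\epsilon$ from the solution and duality gap $\xi\epsilon$ in

$$
\tilde O\left(\ell+\sqrt{(\ell+m)\kappa}+m\sqrt{\frac{(\ell+m)\xi}{\mu\epsilon}}\right) \tag{1.2}
$$

expected incremental steps.

We count *vector operations*: one gradient $\nabla f_i$, one proximal step, or one inner product or linear combination of two vectors of length $n+O(1)$. A row of $A$ is therefore charged each time it is used, as in [10]. Theorem 5.3 gives both guarantees of [10] with

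$$
\tilde O\left(\ell+m+r^2+\sqrt{(\ell+m+r^2)\kappa}\right) \tag{1.3}
$$

expected vector operations. If $r^2\le\ell+m$, the third term of (1.2) is replaced by $m$, the cost of reading the constraints. For every rank, (1.3) is at most (1.2), up to logarithms, once $\xi/(\mu\epsilon)\ge m+\kappa/m$.

Later stochastic methods allow nonlinear constraints but remain polynomial in $1/\epsilon$. These include the follow-up [11] and the method of Gharehmohammadlou and Boob [7]. Lu and Xiao [13] need only logarithmically many objective gradients, but polynomially many constraint gradients. Linear rates are known in terms of the condition number of $A$ [18] or a Hoffman constant [15]. The assumptions of [10] bound neither quantity.

Cutting planes avoid these constants. Xu [20] cuts in the multiplier space and uses $\tilde O(m\sqrt\kappa)$ full first-order evaluations. Gladin, Alkousa and Gasnikov [8] pair cutting planes with a variance-reduced inner solver. Applied to the dual of (1.1), that scheme costs $\tilde O(m(m+\ell+\sqrt{\ell\kappa}))$ vector operations. Fomin and Gasnikov [6] reuse inner work between cuts. All these approaches make order $m$ cuts, each of which needs the whole vector $Ax-b$.

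Cutting in the primal space takes order $n$ passes over the data. An accelerated projected method solves order $\sqrt\kappa$ subproblems, each involving all $m$ rows. For linear objectives, van den Brand, Lee, Sidford and Song [3] obtain time $\tilde O(mn+n^3)$ with an interior point method. Bound (1.3) has a comparable dependence on $m$ for a black-box composite finite sum.

**Contributions.** The proof has three parts.

1. We construct a penalty whose state carries over between iterations, so that $\tilde O(r+\sqrt\kappa)$ proximal steps suffice for any $m$.
2. We combine it with variance reduction and extract a checkable primal-dual certificate.
3. We show that enforcing all the constraints costs $\tilde O(m)$ once, plus $\tilde O(\sqrt m)$ per step. The reason is that only a running sum has to stay feasible, and its slacks are almost monotone.

Several ingredients are borrowed. They are continuous exponential weights [14], approximate centroid cuts [2], extragradient steps [9], Katyusha momentum [1], accuracy certificates [16], constraint sampling [4], tree search for large coordinates [5], and slack maintenance by sketches over dyadic time windows [3].

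**Organization.** Section 2 defines the penalty. Section 3 presents and analyzes the nested method, and Section 4 treats the duality gap. Section 5 gives the screening procedure and the main theorem. Section 6 concludes. Two elementary proofs are in Appendix A.

## 2. An Adaptive Penalty Reformulation and Its Properties

Norms are Euclidean unless marked, and $\|g\|_\Sigma^2=g^T\Sigma g$. We write $\operatorname{prox}_\psi(x;a)=\arg\min_p\{\psi(p)+\|p-x\|^2/(2a)\}$. Arithmetic is exact.

**Assumption 2.1.**

1. $F$ is $\mu$-strongly convex, and $\psi$ is proper, closed and convex.
2. Each $f_i$ is convex and $L$-smooth. We enlarge $L$ if necessary so that $L\ge\mu$.
3. $\|a_i\|=1$ for all $i$.
4. The solution $x^*$ has a multiplier $\lambda^*\in[0,\xi]^m$. That is, $-A^T\lambda^*\in\partial F(x^*)$ and $\lambda^{*T}(Ax^*-b)=0$.

Item 4 is the condition $\xi\ge\bar\xi$ of [10]. Define

$$
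\mathcal L(x,\lambda)=F(x)+\lambda^T(Ax-b),\qquad G(\lambda)=\min_x\mathcal L(x,\lambda),\qquad F_\xi(x)=F(x)+\xi\|(Ax-b)_+\|_1 .
$$

For $\lambda\ge0$, the duality gap $F_\xi(x)-G(\lambda)$ satisfies

$$
F_\xi(x)-G(\lambda)\ \ge\ F_\xi(x)-F(x^*)\ \ge\ \mathcal L(x,\lambda^*)-F(x^*)\ \ge\ \tfrac\mu2\|x-x^*\|^2. \tag{2.1}
$$

Fix a starting point $x_{\rm in}$ and a number $D\ge\max\{\epsilon,\|x_{\rm in}-x^*\|,\|Ax_{\rm in}-b\|_\infty\}$. Such a number is computable: one proximal gradient step gives a point $p$ and some $g\in\partial F(p)$, and then $\|p-x^*\|\le(\|g\|+m\xi)/\mu$. In our bounds, $\tilde O$ hides powers of

$$
\Lambda=\log\left(2m\kappa\,\frac D\epsilon\Big(\frac{\xi}{\mu\epsilon}+\frac{\mu\epsilon}{\xi}\Big)\right).
$$

**Remark 2.2.** We compare with (1.2) as stated, but use none of the estimates behind it, because one of them fails. Claim 2 of [10, Theorem 2.4] bounds the distance from the softplus minimizer to $x^*$ by $m\delta\log(\xi/(\mu\delta))$, where $\delta$ is the smoothing parameter. Take $F=\frac12\|x\|^2$ on $\mathbb R^2$, $\xi=1$, $b=0$, and rows $(\sqrt\delta,\pm\sqrt{1-\delta})$. Then $x^*=0$. The softplus minimizer is $(-w\sqrt\delta,0)$ with $w(1+e^w)=2$, so its distance exceeds $\sqrt\delta/2$.

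Let $Q\in\mathbb R^{r\times n}$ have orthonormal rows spanning the row space of $A$. It can be found with $O(m+r^2)$ vector operations. Scan the rows while keeping a Gaussian vector orthogonal to the basis found so far. Almost surely, a row lies outside the current span exactly when its inner product with that vector is nonzero. Only those rows need Gram–Schmidt.

We rewrite the constraints as $Qx=v$ and $AQ^Tv\le b$, and let $\nu\in\mathbb R^r$ be the multiplier of the equation.

A *run* with parameters $(T,\Delta)$ consists of $T$ rounds, defined in Section 3. It uses the constants

$$
\sigma=\sqrt{L\mu},\quad \rho=10\sigma,\quad \gamma=10^{-7},\quad \beta=\frac{\Delta}{25m^2\xi^2},\quad \zeta=\min\Big\{D,\frac{\Delta}{100m\xi}\Big\},
$$

$$
d=r\log\Big(2+\frac1{\beta\sigma}+\frac{4D\sqrt r}{\zeta}\Big),\qquad \tau_1=\frac{T\Delta}{50(T+d)},\qquad \tau_2=\frac{T\Delta}{50d}.
$$

A point $v\in\mathbb R^r$ *violates* row $i$ if $a_i^TQ^Tv>b_i+\zeta$. The state of a run consists of:

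- running sums $W\ge0$, $s\in\mathbb R^n$ and $V,H\in\mathbb R^r$, all initially zero;
- a compact convex set $Z\subseteq W\cdot\{(c,p):c\ge\psi(p)\}$, initially $\{0\}$;
- a polytope $C$, obtained from $C_0=\{v:\|v-Qx_{\rm in}\|_\infty\le2D\}$ by adding *cuts* $a_i^TQ^Tv\le b_i+\zeta$.

Define

$$
\phi(\nu,s)=\min_{(c,P)\in Z}\Big\{c+\nu^T(QP-V)+\frac\sigma2\|s-P\|^2\Big\}-\frac\beta2\|\nu\|^2,
$$

$$
U_1(s)=\tau_1\log\frac{\int e^{\phi(\nu,s)/\tau_1}\,d\nu}{\int e^{-\beta\|\nu\|^2/(2\tau_1)}\,d\nu},\qquad
U_2=\tau_2\log\frac{\int_Ce^{H^Tv/\tau_2}\,dv}{\operatorname{vol}C_0}.
$$

Let $\pi_1$ and $\pi_2$ be the log-concave distributions proportional to the integrands in the two numerators. Let $P(\nu)$ be the minimizing $P$ in $\phi$, and put $Y(\nu)=\sigma(s-P(\nu))$. The potential $U_1$ smooths the quadratic penalty

$$
M=\min_{(c,P)\in Z}\Big\{c+\frac1{2\beta}\|QP-V\|^2+\frac\sigma2\|s-P\|^2\Big\}, \tag{2.2}
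$$

and $U_2$ smooths $h_C=\max_{v\in C}H^Tv$.

**Proposition 2.3.** Every state satisfies:

1. $M-\tau_1d\le U_1(s)\le M$.
2. $\log\mathbb E_{\pi_1}e^{w^T(Y-\mathbb EY)}\le\sigma\tau_1\|w\|^2/2$ for all $w\in\mathbb R^n$.
3. $Qx^*\in C$ and $U_2\ge\frac12(h_C+H^TQx^*)-\tau_2d$.

*Proof.* 1. The point $P(\nu)$ is the proximal point of a closed convex function at $s-Q^T\nu/\sigma$. It is therefore unique and $(1/\sigma)$-Lipschitz in $\nu$. Since $\nabla_\nu\phi=QP(\nu)-V-\beta\nu$, the function $\phi(\cdot,s)$ is $\beta$-strongly concave and $(\beta+1/\sigma)$-smooth. Its maximum is $M$ by the minimax theorem. Comparison with two Gaussian integrals gives
$$M-\tfrac{\tau_1r}2\log\big(1+\tfrac1{\beta\sigma}\big)\le U_1(s)\le M.$$

2. Prékopa's theorem [17] states that marginals of log-concave functions are log-concave. The function $\phi(\nu,s)-\frac\sigma2\|s\|^2$ is jointly concave, so $U_1-\frac\sigma2\|\cdot\|^2$ is concave. Also, $\phi(\nu,\cdot)$ is convex with gradient $Y(\nu)$ at $s$. Hence, for some vector $g$ and all $h$,
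$$h^T\mathbb EY\le\tau_1\log\mathbb Ee^{h^TY/\tau_1}\le U_1(s+h)-U_1(s)\le g^Th+\tfrac\sigma2\|h\|^2 .$$
Letting $h\to0$ shows that $g=\mathbb EY$. Now take $h=\tau_1w$.

3. The set $C$ contains the cube of half-width $\zeta/\sqrt r$ about $Qx^*$. Shrink this cube by a factor of two toward a maximizer of $H^Tv$ over $C$. The new cube lies in $C$ and has volume at least $e^{-d}\operatorname{vol}C_0$. Apply Jensen's inequality on it. ∎

The method needs only rough moments of $\pi_1$ and $\pi_2$. For a distribution with mean $\bar\nu$ and covariance $\Sigma$, call $(\hat\nu,\hat\Sigma)$ *admissible* if
$$\|\hat\nu-\bar\nu\|_{\Sigma^{-1}}\le10^{-3}\qquad\text{and}\qquad\tfrac14\Sigma\preceq\hat\Sigma\preceq\Sigma .$$

**Lemma 2.4.** Let $\nu$ have a log-concave density, and let $(\hat\nu,\hat\Sigma)$ be admissible. For a vector $g$, put $X=g^T(\nu-\hat\nu)$ and $S=\|g\|_{\hat\Sigma}$. Then $\Pr(X\ge S/8)\ge1/5$. If $t\ge0$ and $tS\le1200\gamma$, then
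$$\log\mathbb Ee^{tX}\le tS/200,\qquad \log\mathbb Ee^{-tX_+}\le-tS/50 .$$

The proof is in Appendix A.

## 3. Nested Method and Complexity Analysis

The constraints enter the method through a *step rule*. It receives $v_+\in C$ and $\bar\alpha\in(0,1]$. It returns $\alpha\in[0,\bar\alpha]$ such that adding $\alpha(1,v_+)$ to $(W,V)$ preserves

$$
a_i^TQ^TV\le W(b_i+\zeta)+\zeta\qquad\text{for all }i. \tag{3.1}
$$

If $\alpha<\bar\alpha$, it also returns a row violated by $v_+$. The rule may be randomized, with finitely many outcomes per call. The usual ratio test is a step rule costing $O(m)$ vector operations. Section 5 gives a cheaper one.

**Algorithm 1 (one round).** The input is $g\in\mathbb R^n$. The state and a center $z\in\mathbb R^n$ carry over from the previous round. Set $\alpha_{\rm rem}=1$, and repeat the following *inner step* until $\alpha_{\rm rem}=0$.

1. Obtain admissible pairs $(\hat\nu,\hat\Sigma_1)$ for $\pi_1$ and $(\hat v,\hat\Sigma_2)$ for $\pi_2$, and $\hat Y$ with $\|\hat Y-\mathbb EY\|\le\sqrt{\sigma\tau_1}$. Put
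$$\Theta(q)=\hat Y^T(z-q)+\tfrac\rho2\|q-z\|^2,\qquad q(\nu)=\operatorname{prox}_\psi\big(z+(\hat Y-Q^T\nu)/\rho;\,1/\rho\big).$$
2. Compute $q_1=q(\hat\nu)$. Let $(\nu_+,v_+)$ be a saddle point of
$$\max_{\|\nu-\hat\nu\|_{\hat\Sigma_1^{-1}}\le1/100}\ \ \min_{\|v-\hat v\|_{\hat\Sigma_2^{-1}}\le1/100}\ \nu^T(Qq_1-v).$$
Compute $q_2=q(\nu_+)$.
3. Put $S_1=\|Qq_1-v_+\|_{\hat\Sigma_1}$, $S_2=\|Q(q_1-q_2)\|_{\hat\Sigma_1}$, $S_3=\|\nu_+\|_{\hat\Sigma_2}$ and $S=S_1+S_2+S_3$. Call the step rule with $v_+$ and $\bar\alpha=\min\{\alpha_{\rm rem},400\gamma\tau_1/S\}$, where $1/0=\infty$. If it returns a row, add that cut to $C$.
4. Put $y=\hat Y+\rho(z-q_2)$ and $u=z-(g+y)/(4\rho)$. Put
$$c_2=\psi(q_2),\qquad c_1=c_2+\Theta(q_2)-\Theta(q_1)+\hat\nu^TQ(q_2-q_1).$$
Add $\alpha(1,u,v_+,\nu_+)$ to $(W,s,V,H)$. Replace $Z$ by its Minkowski sum with the segment $\alpha[(c_1,q_1),(c_2,q_2)]$. Set $z\leftarrow z+\alpha(u-z)$ and $\alpha_{\rm rem}\leftarrow\alpha_{\rm rem}-\alpha$.
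5. After every $\lceil d/\gamma\rceil$ inner steps of the run, replace $Z$ by a single minimizer of (2.2).

The output is $\bar u=\sum\alpha u$, summed over the round.

We take the estimates in line 1 to be functions of the state. Exact moments qualify. No value of $\psi$ has to be computed, because translating $Z$ in its first coordinate does not affect the algorithm.

The point $q(\nu)$ minimizes $\psi(q)+\nu^TQq+\Theta(q)$. This gives $c_1\ge\psi(q_1)$, so the inclusion required of $Z$ is preserved. It also gives

$$
\chi(x):=\psi(q_2)+\nu_+^TQq_2+y^T(x-q_2)\ \le\ \psi(x)+\nu_+^TQx\qquad\text{for all }x. \tag{3.2}
$$

By Lemma 2.4, a linear inequality that fails at $v_+$ fails on a set of $\pi_2$-measure at least $1/5$. In particular, $v_+\in C$.

**Lemma 3.1.** Lines 1–4 change $U_1(s)+U_2$ by at most
$$
\alpha\big[\chi(u)+\rho\|u-z\|^2+\tau_1\big]-\frac{\alpha S}{200}-\frac{\tau_2}7\,\mathbf 1\{\text{a cut is added}\},
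$$
where $z$ is the center before the update.

*Proof.* For $i=1,2$, define the following functions of $\nu$:
$$
I_i=c_i+\Theta(q_i)+\nu^T(Qq_i-v_+),\qquad
R_i=(Y-\hat Y)^T(u-q_i)+\tfrac\sigma2\|u-q_i\|^2-\tfrac\rho2\|q_i-z\|^2 .
$$
Add $\alpha(c_i,q_i)$ to the old minimizer in $\phi$ and use $\alpha\le1$. The new function $\phi^+$ satisfies
$$
\phi^+(\nu,s+\alpha u)-\phi(\nu,s)\le\alpha\big[\min_iI_i+\hat Y^T(u-z)+\max_iR_i\big]. \tag{3.3}
$$

Put $X_1=(\nu-\hat\nu)^T(Qq_1-v_+)$ and $X_2=(\nu-\hat\nu)^TQ(q_1-q_2)$. The choice of $c_1$ gives $I_1-I_2=X_2$. Thus $\min_iI_i=I_1(\hat\nu)+X_1-(X_2)_+$. The saddle point property gives
$$I_1(\hat\nu)=I_1(\nu_+)-\frac{S_1}{100}\le I_2(\nu_+)+\frac{S_2-S_1}{100}.$$
Expanding the squares gives
$$I_2(\nu_+)+\hat Y^T(u-z)=\chi(u)-\nu_+^Tv_++\tfrac\rho2\|u-z\|^2-\tfrac\rho2\|u-q_2\|^2.$$

Exponentiate (3.3) and integrate against $\pi_1$. Apply Hölder's inequality with exponents $3,3,3$ to the three terms that depend on $\nu$. By Lemma 2.4 with $t=3\alpha/\tau_1$, the term $X_1$ contributes at most $\alpha S_1/200$. The term $-(X_2)_+$ contributes at most $-\alpha S_2/50$.

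For the third term, put $a=\|u-q_i\|$. Proposition 2.3(2) gives
$$
\tau_1\log\mathbb Ee^{3R_i/\tau_1}\le6\sigma a^2+3\sqrt{\sigma\tau_1}\,a-15\sigma\|q_i-z\|^2\le\tfrac32\tau_1+15\sigma\|u-z\|^2 .
$$
Bound the maximum of two exponentials by their sum, and apply Jensen's inequality to the power $\alpha\le1$. This yields
$$\tfrac{\tau_1}3\log\mathbb Ee^{3\alpha\max_iR_i/\tau_1}\le\alpha\big(\tau_1+\tfrac\rho2\|u-z\|^2\big).$$
So $U_1(s)$ changes by at most
$$\alpha\big[\chi(u)-\nu_+^Tv_++\rho\|u-z\|^2+\tau_1\big]-\alpha(S_1+S_2)/200 .$$

Turning to $U_2$, we have $\nu_+^T\hat v=\nu_+^Tv_+-S_3/100$, and a cut retains $\pi_2$-measure at most $4/5$. Apply Hölder's inequality with exponents $3/2$ and $3$, and Lemma 2.4 with $t=3\alpha/\tau_2\le3\alpha/\tau_1$. Since $\frac23\log\frac45<-\frac17$, the potential $U_2$ changes by at most
$$\alpha\nu_+^Tv_+-\alpha S_3/200-\tfrac{\tau_2}7\mathbf 1\{\text{a cut is added}\}.$$
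Adding the two bounds proves the lemma. ∎

We now sum over a run. Write $y^*=\nabla f(x^*)$ and $\bar\chi=\sum\alpha\chi$, and put
$$B_\psi(p)=\psi(p)-\psi(x^*)+(y^*+A^T\lambda^*)^T(p-x^*)\ge0 .$$
For a minimizer $(c,P)$ of (2.2), define
$$
\mathcal G=c-W\psi(x^*)+(y^*+A^T\lambda^*)^T(P-Wx^*),\qquad \mathcal H=W\psi(x^*)+h_C-\bar\chi(x^*),
$$
$$
\mathcal R=\mathcal G+\tfrac12\mathcal H+\tfrac\sigma4\|s-P\|^2 .
$$
All three terms of $\mathcal R$ are nonnegative. Indeed, $\mathcal G\ge WB_\psi(P/W)$ when $W>0$, and $\mathcal G=0$ when $W=0$. The inequality $\mathcal H\ge0$ follows from (3.2) and $Qx^*\in C$.

**Proposition 3.2.** Suppose a run starts with center $z_0$ and has so far made $K$ inner steps and $K_c$ cuts. For any inputs $g$,
$$
\mathcal R+\sum\alpha\big[(g-y^*)^T(u-x^*)+\rho\|u-z\|^2\big]+\gamma\tau_1K+\gamma\tau_2K_c\le2\rho\|z_0-x^*\|^2+\frac{\|y^*\|^2}\sigma+\frac{T\Delta}{10}. \tag{3.4}
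$$
Every round terminates. If a round starts at center $z'$ and $\Xi=\sum\alpha\|u-z\|^2$ over that round, then
$$\|\bar u-z'\|^2\le4\Xi. \tag{3.5}$$

*Proof.* Initially $U_1+U_2=0$. An inner step that does not end its round either adds a cut or has $\alpha S=400\gamma\tau_1$. The negative terms in Lemma 3.1 therefore sum to at most $-2\gamma\tau_1(K-T)-\gamma\tau_2K_c$.

Line 5 leaves $M$ unchanged, so it raises $U_1$ by at most $\tau_1d$. Its total effect is at most $\gamma\tau_1K$.

Since $g+y=-4\rho(u-z)$ and $\alpha\le1$, the new center $z^+$ satisfies
$$\alpha(g+y)^T(u-x^*)\le2\rho\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big)-2\rho\alpha\|u-z\|^2 .$$
Using $\chi(u)=\chi(x^*)+y^T(u-x^*)$ and summing gives
$$
U_1+U_2-\bar\chi(x^*)+\sum\alpha\big[g^T(u-x^*)+\rho\|u-z\|^2\big]+\gamma\tau_1K+\gamma\tau_2K_c\le2\rho\|z_0-x^*\|^2+2\tau_1T .
$$

Next we bound the potentials from below. Let $\nu^*=QA^T\lambda^*$, so that $\|\nu^*\|\le m\xi$. By (3.1),
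$$
\tfrac1{2\beta}\|QP-V\|^2\ge\nu^{*T}(QP-V)-\tfrac\beta2m^2\xi^2\ge\lambda^{*T}A(P-Wx^*)-m\xi\zeta(T+1)-\tfrac\beta2m^2\xi^2 .
$$
Also $y^{*T}(s-P)\ge-\frac\sigma4\|s-P\|^2-\|y^*\|^2/\sigma$. Proposition 2.3 and (3.2) now give
$$
U_1+U_2-\bar\chi(x^*)+y^{*T}(s-Wx^*)\ge\mathcal R-\frac{\|y^*\|^2}\sigma-(\tau_1+\tau_2)d-m\xi\zeta(T+1)-\frac\beta2m^2\xi^2 .
$$
The last three error terms, together with $2\tau_1T$, add up to at most $T\Delta/10$. This proves (3.4).

Within a round the center moves a total distance $\sum\alpha\|u-z\|\le\sqrt\Xi$. Hence $\sum\alpha\|u-z'\|\le2\sqrt\Xi$, which gives (3.5).

The same estimate holds partway through a round. There, (3.4) implies $\gamma\tau_1K+\rho\Xi\le c'(1+\sqrt\Xi)$, with $c'$ determined by the round's input and the history before it. This bounds $K$. ∎

The outer loop supplies the inputs $g$.

**Algorithm 2 (one stage).** The inputs are $x_0$ and $\Delta$. Put
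$$T=\lceil500\sqrt\kappa\rceil,\qquad \ell_0=\lceil\sqrt\ell\rceil,\qquad \theta=\frac1{2\sqrt\kappa},\qquad \omega=\frac1{2\ell_0}.$$

1. Subtract the linear function $\nabla f(x_0)^Tx$ from every $f_i$ and add it to $\psi$. Now $\nabla f(x_0)=0$. Start a run with parameters $(T,\Delta)$ and center $z_0=x_0$.
2. Split $1,\dots,T$ into consecutive blocks of length $\ell_0$, the last possibly shorter. In the first block let $w_t=x_0$. In a later block let $w_t$ be the average of the iterates of the preceding block.
3. For $t=1,\dots,T$, put $\underline x_t=(1-\theta-\omega)x_{t-1}+\omega w_t+\theta z_{t-1}$. Draw $\ell_0$ independent uniform indices $i$ and form
$$g_t=\nabla f(w_t)+\frac1{\ell_0}\sum_i\big(\nabla f_i(\underline x_t)-\nabla f_i(w_t)\big).$$
Apply Algorithm 1 to $g_t$, obtaining $\bar u_t$ and the center $z_t$. Set $x_t=\underline x_t+\theta(\bar u_t-z_{t-1})$.
4. Return $\bar x=(W_0x_0+s)/(W_0+T)$, where $W_0=(1-\theta-\omega+\omega\min\{\ell_0,T\})/\theta$.

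Note that $0\le W_0\le3\sqrt\kappa$. A stage uses $O(\ell+\sqrt{\ell\kappa})$ component gradients.

Let $B_f(x,x')=f(x)-f(x')-\nabla f(x')^T(x-x')$. We measure progress by $E=E_f+E_\psi$, where
$$E_f(x)=B_f(x,x^*),\qquad E_\psi(x)=\min_p\{B_\psi(p)+L\|p-x\|^2\}.$$
Both functions are convex and nonnegative, and line 1 changes neither. Appendix A shows that
$$\tfrac\mu9\|x-x^*\|^2\le E(x)\le\tfrac{3L}2\|x-x^*\|^2 . \tag{3.6}$$

**Proposition 3.3.** Suppose $x_0$ takes finitely many values and $\mathbb E\,E(x_0)\le\Delta$. Then
$$\mathbb E\,E(\bar x)\le\Delta/2,\qquad \mathbb EK\le25(T+d)/\gamma,\qquad \mathbb EK_c\le25d/\gamma .$$

*Proof.* Condition on $x_0$. The termination bound above shows that the stage has finitely many outcomes, so all expectations exist.

Let $\delta_t=g_t-\nabla f(\underline x_t)$. Smoothness and convexity give $\|\nabla f_i(x)-\nabla f_i(x')\|^2\le2LB_{f_i}(x,x')$. So, given the past, $\delta_t$ has mean zero and
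$$\mathbb E\|\delta_t\|^2\le(2L/\ell_0)B_f(w_t,\underline x_t).$$

We have $x_t=(1-\theta-\omega)x_{t-1}+\omega w_t+\theta\bar u_t$. Linearizing $E_f$ at $\underline x_t$ gives
$$
\begin{aligned}
E_f(x_t)\le{}&(1-\theta-\omega)E_f(x_{t-1})+\omega\big(E_f(w_t)-B_f(w_t,\underline x_t)\big)\\
&+\theta(g_t-\delta_t-y^*)^T(\bar u_t-x^*)+\tfrac{\theta\sigma}4\|\bar u_t-z_{t-1}\|^2 .
\end{aligned}
$$
The term $\delta_t^T(z_{t-1}-x^*)$ has mean zero, and
$$-\delta_t^T(\bar u_t-z_{t-1})\le\frac{\|\delta_t\|^2}{8\sigma}+2\sigma\|\bar u_t-z_{t-1}\|^2 .$$
Since $\frac\theta{8\sigma}\cdot\frac{2L}{\ell_0}\le\omega$, the Bregman term absorbs the variance. Thus, in expectation,
$$
E_f(x_t)\le(1-\theta-\omega)E_f(x_{t-1})+\omega E_f(w_t)+\theta\Pi_t, \tag{3.7}
$$
where $\Pi_t=(g_t-y^*)^T(\bar u_t-x^*)+\frac\rho4\|\bar u_t-z_{t-1}\|^2$.

Write $\sum_tw_t=\sum_{t<T}\iota_tx_t$. Here $\iota_0=\min\{\ell_0,T\}$, the other $\iota_t$ lie in $[0,1]$, and $\sum\iota_t=T$. Put $\varrho_T=1/\theta$, and $\varrho_t=1+\omega(1-\iota_t)/\theta$ for $1\le t<T$. Summing the recursion for $x_t$ gives
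$$\sum_{t\ge1}\varrho_tx_t=W_0x_0+s,\qquad\sum_{t\ge1}\varrho_t=W_0+T.$$
Summing (3.7) and using convexity therefore gives
$$(W_0+T)\,\mathbb EE_f(\bar x)\le W_0E_f(x_0)+\mathbb E\sum_t\Pi_t .$$

At the end of the run $W=T$. Since $\sigma T/4\ge L$,
$$\mathcal R\ge TE_\psi(s/T)\ge(W_0+T)E_\psi(\bar x)-W_0E_\psi(x_0).$$
Also $\|y^*\|^2=\|\nabla f(x^*)-\nabla f(x_0)\|^2\le2LE(x_0)$. Combining these facts with (3.4)–(3.6), we obtain
$$
\mathbb E\big[(W_0+T)E(\bar x)+\gamma\tau_1K+\gamma\tau_2K_c\big]\le(3+180+4)\sqrt\kappa\,E(x_0)+\frac{T\Delta}{10}.
$$
The right side has mean at most $T\Delta/2$, and the three claims follow. ∎

## 4. Certification of the Duality Gap

Put $\Gamma_0=\min\{\xi\epsilon,\mu\epsilon^2/4\}$. Given a point $x$ and a number $\Delta$, shift the linear term as in Algorithm 2 so that $\nabla f(x)=0$. Then perform a run with parameters $(1,\sqrt\kappa\,\Delta)$, center $x$ and input $g=0$.

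At its end, let $(c,\tilde x)$ minimize (2.2). Let $\tilde\lambda\ge0$ consist of optimal multipliers of the cuts in the linear program defining $h_C$, with zeros for all other rows. Compute

$$
\Gamma=\tfrac L2\|\tilde x-x\|^2+\xi\|(A\tilde x-b)_+\|_1+c+h_C-\bar\chi(x_{\rm in})+2D\|\nabla\bar\chi\| .
$$

This takes one pass over the rows. The unknown values $\psi(q_2)$ cancel in $c-\bar\chi(x_{\rm in})$.

**Proposition 4.1.**

1. If $\Gamma\le\Gamma_0$, then
$$\|\tilde x-x^*\|\le\epsilon,\qquad G(\lambda^*)-G(\tilde\lambda)\le F_\xi(\tilde x)-G(\tilde\lambda)\le\xi\epsilon. \tag{4.1}$$
This holds even if the moment estimates or the step rule were faulty.
2. Suppose they are correct and $E(x)\le8\Delta$. Then the run makes $O(d)$ inner steps, and
$$\Gamma=O\big(\kappa\Delta+m\xi\sqrt{\Delta/\mu}+D\sqrt{L\Delta}\big).$$

*Proof.* 1. Let $\|x'-x_{\rm in}\|\le2D$, so that $Qx'\in C_0$. Linear programming duality gives $\tilde\lambda^T(Ax'-b)\ge H^TQx'-h_C$. By (3.2) and $f(x')\ge f(x)$,
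$$\mathcal L(x',\tilde\lambda)\ge f(x)+\bar\chi(x')-h_C\ge F_\xi(\tilde x)-\Gamma .$$
The last step uses $c\ge\psi(\tilde x)$ and $f(\tilde x)\le f(x)+\frac L2\|\tilde x-x\|^2$.

Now let $x'$ minimize $\mathcal L(\cdot,\tilde\lambda)$ over this ball. Then
$$\tfrac\mu2\|x'-x^*\|^2\le\mathcal L(x^*,\tilde\lambda)-\mathcal L(x',\tilde\lambda)\le F(x^*)-F_\xi(\tilde x)+\Gamma\le\Gamma .$$
So $\|x'-x^*\|<D$, and $x'$ is interior to the ball. Hence $G(\tilde\lambda)=\mathcal L(x',\tilde\lambda)\ge F_\xi(\tilde x)-\Gamma$. Now (2.1) and $G(\lambda^*)=F(x^*)$ give (4.1).

2. By (3.5),
$$y^{*T}(s-x^*)\le\|y^*\|^2/\sigma+2\sigma\Xi+\tfrac\sigma2\|x-x^*\|^2 .$$
So (3.4), (3.6) and $\|y^*\|^2\le2LE(x)$ yield
$$\mathcal R+8\sigma\Xi+\gamma\tau_1K=O(\sqrt\kappa\,\Delta).$$
It follows that $K=O(d)$ and $\Xi=O(\Delta/\mu)$. The points $x$, $s$ and $\tilde x$ all lie within $O(\sqrt{\Delta/\mu})$ of $x^*$. Also $\|\nabla\bar\chi\|\le4\rho\sqrt\Xi=O(\sqrt{L\Delta})$. Finally,
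$$c+h_C-\bar\chi(x^*)=\mathcal G+\mathcal H-(y^*+A^T\lambda^*)^T(\tilde x-x^*),\qquad \|(A\tilde x-b)_+\|_1\le m\|\tilde x-x^*\|.$$
Substituting these into the definition of $\Gamma$ proves the claim. ∎

Let $\Delta_j=2^{-j}\cdot\frac32LD^2$. Let $J$ be the first index at which the bound in Proposition 4.1(2), with $\Delta=\Delta_J$, is at most $\Gamma_0$. Then $J=O(\Lambda)$.

An *attempt* starts from $x_{\rm in}$, applies Algorithm 2 successively with $\Delta_0,\dots,\Delta_{J-1}$, and then performs the certification above with $\Delta_J$. It *succeeds* if $\Gamma\le\Gamma_0$. Every run in an attempt has $d=O(r\Lambda)$.

**Theorem 4.2.** For any step rule, an attempt uses $O((\ell+\sqrt{\ell\kappa})\Lambda)$ component gradients. With probability at least $3/4$, it succeeds after at most $K_{\max}=O((\sqrt\kappa+r\Lambda)\Lambda)$ inner steps and $O(r\Lambda^2)$ cuts.

*Proof.* By Proposition 3.3, the point $x$ passed to the certification satisfies $\mathbb EE(x)\le\Delta_J$. So $E(x)>8\Delta_J$ has probability at most $1/8$. The total numbers of inner steps and cuts in the $J$ stages each exceed 16 times their expectation bounds with probability at most $1/16$. Outside these three events, Proposition 4.1(2) applies. ∎

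## 5. Screening Procedure for the Nested Method

With the ratio test, each inner step costs $m$ vector operations. We now remove that cost. A small random sample rejects most points $v_+$ that violate many rows. For the other points, nearly all slacks in (3.1) increase, and an increasing slack can double only logarithmically many times. It then suffices to revisit a row when its slack has changed noticeably.

Within a run, we divide the updates of $(W,V)$ into *ticks* $t=1,2,\dots$. With $(W,V)$ denoting the value after tick $t$, put

$$
e_i(t)=\zeta\,\frac{t+1}{t+2}+W(b_i+\zeta)-a_i^TQ^TV .
$$

Each row has a reference value $\bar e_i$, initially $e_i(0)=\zeta/2$. Row $i$ is *flagged* at tick $t$ if, for some $j\ge0$ such that $2^j$ divides $t$,

$$
|e_i(t)-e_i(t-2^j)|\ge\eta_j\bar e_i,\qquad \eta_j=\frac1{8(j+1)^2}. \tag{5.1}
$$

To *accept* a tick is to keep its update and set $\bar e_i\leftarrow e_i(t)$ for every flagged row.

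**Algorithm 3 (step rule with screening).** The inputs are $v_+$ and $\bar\alpha$. Let $t_0$ be the number of ticks so far.

1. Test $\lceil\sqrt m\rceil$ independent uniform rows. If $v_+$ violates one, return it with $\alpha=0$.
2. Let $k=\lceil\log_2(8mD\sqrt r\,(t_0+2)^2/\zeta)\rceil$. For each length
$$a=2^{-k}\bar\alpha,\ \ 2^{-k}\bar\alpha,\ \ 2^{1-k}\bar\alpha,\ \ \dots,\ \ 2^{-1}\bar\alpha,$$
try a tick that adds $a(1,v_+)$ to $(W,V)$.
   - If $v_+$ violates no flagged row, accept the tick.
   - Otherwise, note such a row. Redo the tick with length zero, recomputing the flags, and accept it. Return the noted row and the total length $\alpha$ accepted in this call.
3. Return $\alpha=\bar\alpha$.

The accepted ticks carry out the update of $(W,V)$ in line 4 of Algorithm 1.

**Lemma 5.1.** After every accepted tick $t$ and for every row $i$,
$$|e_i(t)-\bar e_i|\le\frac{\bar e_i}2,\qquad \frac{\zeta}{2(t+2)^2}\le e_i(t)\le\zeta+4DT\sqrt r .$$
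In particular, (3.1) holds and Algorithm 3 is a step rule.

*Proof.* We use induction on $t$. A row is reset only if the tick has length zero or $v_+$ does not violate the row. In both cases $e_i(t)\ge e_i(t-1)+\zeta/(t+2)^2$. So $\bar e_i\ge\zeta/(t+2)^2$ at all times.

The time since the last reset splits into aligned dyadic intervals, with at most two of each length. None of them triggered (5.1). Hence $|e_i(t)-\bar e_i|\le2\sum_j\eta_j\bar e_i\le\bar e_i/2$, which also gives the lower bound.

The upper bound follows from $W\le T$ and $|b_i+\zeta-a_i^TQ^Tv|\le4D\sqrt r$ on $C_0$. ∎

**Proposition 5.2.** Stop an attempt after at most $K_{\max}$ inner steps. Algorithm 3 has an implementation that, with probability at least $3/4$, reproduces it exactly throughout the attempt and uses $\tilde O(m+K_{\max}(r+\sqrt m))$ vector operations.

*Proof.* *Implementation.* Compute $Q^Tv_+$ once per inner step, and maintain $Q^TV$. For a fixed pair $(t,j)$, the numbers
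$$\delta_i=\frac{e_i(t)-e_i(t-2^j)}{\bar e_i}$$
are the inner products of one common vector with the vectors $\tilde a_i=(1,b_i+\zeta,-a_i)/\bar e_i$. A *query* asks for all $i$ with $|\delta_i|\ge\eta_j$. An attempt has $\tilde O(K_{\max})$ ticks and queries.

Place the rows at the leaves of a balanced binary tree. Draw independent uniform signs $\varepsilon_{ih}$ for $h=1,\dots,h_0$. At each node store the $h_0$ sums $\sum_i\varepsilon_{ih}\tilde a_i$ over its leaves. Building the tree costs $O(mh_0)$ operations per run. Resetting one $\bar e_i$ costs $O(h_0\log(2m))$.

To answer a query, start at the root. Open a node if one of its inner products $\sum_i\varepsilon_{ih}\delta_i$ has absolute value at least $\eta_j$. Examine the children of opened nodes, and report the opened leaves.

*Correctness.* A reported leaf has $|\delta_i|\ge\eta_j$. Conversely, suppose a node contains such a leaf $i$. Given the other signs, at least one value of $\varepsilon_{ih}$ makes the $h$-th inner product at least $|\delta_i|$ in absolute value. So the node fails its test with probability at most $2^{-h_0}$.

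The exact execution of Algorithm 3 does not depend on the signs. Take a union bound over its queries and over all nodes. For some $h_0=O(\Lambda)$, the implementation agrees with the exact execution except with probability $1/8$.

*Cost of one query.* An opened node has $\sum_i\min\{1,|\delta_i|\}\ge\eta_j$ over its leaves, and nodes of equal depth are disjoint. So a query, including the evaluation and resetting of the reported rows, costs
$$\tilde O\Big(1+\sum_{i=1}^m\min\{1,|\delta_i|\}\Big). \tag{5.2}$$

*Total variation.* In the exact execution, let $\mathcal V$ be the sum of $|\log e_i(t)-\log e_i(t-1)|$ over all rows and accepted ticks. Let $\mathcal B$ count the pairs (inner step, row) for which line 2 is reached and $v_+$ violates the row.

If $v_+$ violates $pm$ rows, line 2 is reached with probability at most $(1-p)^{\sqrt m}$. Since $pm(1-p)^{\sqrt m}\le\sqrt m$, we have $\mathbb E\mathcal B\le K_{\max}\sqrt m$.

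By Lemma 5.1, $\log e_i$ stays in an interval of length $\tilde O(1)$ during a run. It decreases only in inner steps that $\mathcal B$ counts for row $i$, and each of these has $\tilde O(1)$ ticks. Total variation equals the net increase plus twice the total decrease. As there are $J+1$ runs,
$$\mathcal V=\tilde O(m+\mathcal B).$$

*Accepted ticks.* At a query, $\bar e_i\ge\frac23e_i(t-1)$. Hence $\min\{1,|\delta_i|\}$ is at most a universal constant times the variation of $\log e_i$ between ticks $t-2^j$ and $t$. For fixed $j$ these windows do not overlap. So (5.2) sums to $\tilde O(K_{\max}+\mathcal V)$.

*Rejected ticks.* Each inner step has at most one. Its numbers $\delta_i$ differ from those of the zero-length tick that replaces it by
$$a(b_i+\zeta-a_i^TQ^Tv_+)/\bar e_i .$$
If $a$ is the first length tried, the choice of $k$ makes this $O(1/m)$ for each row.

Otherwise, $a$ equals the total length already accepted in this inner step. For a row that is not violated, the difference is then at most
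$$\frac32\cdot\frac{e_i(t-1)-e_i(t_0)}{e_i(t-1)}\le\frac32\log\frac{e_i(t-1)}{e_i(t_0)} .$$
A violated row adds at most 1 to the sum in (5.2). So rejected ticks cost $\tilde O(K_{\max}+\mathcal V+\mathcal B)$ in total.

Finally, $\mathcal B\le8K_{\max}\sqrt m$ except with probability $1/8$. Adding the cost of line 1 completes the proof. ∎

The complete method repeats independent attempts, using Algorithm 3, until one succeeds. An attempt is abandoned if it exceeds a bound in Theorem 4.2 or Proposition 5.2, or if a sketching error makes a reference value nonpositive.

By *auxiliary problems* we mean the moment estimates, the saddle point problems, the quadratic programs (2.2), and the final linear program.

**Theorem 5.3 (main theorem).** Under Assumption 2.1, for every $\epsilon>0$, the method returns with probability one a point $\tilde x$ and a vector $\tilde\lambda\ge0$ such that

$$
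\|\tilde x-x^*\|\le\epsilon,\qquad G(\lambda^*)-G(\tilde\lambda)\le F_\xi(\tilde x)-G(\tilde\lambda)\le\xi\epsilon .
$$

The expected total number of vector operations is

$$
\tilde O\left(\ell+m+r^2+\sqrt{(\ell+m+r^2)\kappa}\right).
$$

In expectation, these include $O((\ell+\sqrt{\ell\kappa})\Lambda)$ component gradients and $O((\sqrt\kappa+r\Lambda)\Lambda)$ proximal steps. Apart from scalar bookkeeping, the remaining work is an expected $\tilde O(r+\sqrt\kappa)$ auxiliary problems, each described by $\tilde O(r^2)$ numbers.

*Proof.* By Theorem 4.2 and Proposition 5.2, each attempt succeeds within its budget with probability at least $1/2$. The expected number of attempts is thus at most two. By Proposition 4.1(1), the output of any successful attempt is correct.

It remains to count the work in one attempt. Because of line 5, $Z$ is the sum of a point and $\tilde O(r)$ segments. The polytope $C$ has $\tilde O(r)$ facets. The auxiliary problems depend on vectors in $\mathbb R^n$ only through their inner products and their images under $Q$. They are therefore described by $\tilde O(r^2)$ numbers.

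Updating these numbers takes $\tilde O(r)$ vector operations per inner step. So does forming $\hat Y$, which can be taken as a combination of $s$ and the vectors describing $Z$. An inner step also makes two proximal calls and $O(1)$ products with $Q$ or $Q^T$.

Including the construction of $Q$, the gradients and the screening, the total is
$$\tilde O\Big(\ell+\sqrt{\ell\kappa}+m+(r+\sqrt\kappa)(r+\sqrt m)\Big),$$
which is within the stated bound. ∎

**Remark 5.4 (lower bounds).** Woodworth and Srebro [19, Theorem 8] show that, for $\ell\ge2$, $\kappa>161\ell$, small enough accuracy and large enough dimension, randomized methods need $\Omega(\ell+\sqrt{\ell\kappa})$ component queries. Their instances have no linear constraints.

Also, $\Omega(m)$ row queries are necessary. To see this, minimize $\frac12(x-1)^2$ subject to $x\le b_i$, where every $b_i$ is 2 except possibly one hidden $b_i=0$. Hiding a linear term in one $f_i$ gives $\Omega(\ell)$ in the same way.

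So Theorem 5.3 is optimal up to logarithms when $r^2\le\ell+m$ and either $m\le\ell$ or $\kappa\le\ell+m$. If only oracle calls are counted, and rows are stored once read, the method makes $\tilde O(\ell+m+\sqrt{\ell\kappa})$ calls for every rank, which matches the sum of these lower bounds.

**Remark 5.5 (auxiliary work).** The theorem bounds the number and size of the auxiliary problems, not the scalar arithmetic inside them. They are convex programs and moment estimates for log-concave distributions on $\mathbb R^r$. The tolerances in Algorithm 1 are intended to permit empirical moments from polynomial-time samplers [12], as in [2]. We give no finite-precision analysis, and the constants are far too large for practical use.

## 6. Conclusions

Problem (1.1) can be solved, with a dual certificate, at a cost that is polylogarithmic in the accuracy and independent of the conditioning of the constraints. When $r^2\le\ell+m$, the number of vector operations matches, up to logarithms, that of an unconstrained finite sum with $\ell+m$ terms. We do not know whether the terms $r^2$, $r\sqrt\kappa$ and $\sqrt{m\kappa}$ are necessary when every vector operation is charged.

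## Appendix A. Remaining Proofs

### A.1. Proof of Lemma 2.4

We may assume $g\ne0$. We use three facts from [12, Section 5]. A real log-concave variable $X_0$ with mean 0 and variance 1 has density at most 1, and it satisfies
$$\Pr(X_0\ge0)\ge1/e,\qquad \Pr(|X_0|>a)\le e^{1-a}\quad(a\ge0).$$

Write $X=S_0(X_0+b_0)$ with $S_0=\|g\|_\Sigma\in[S,2S]$ and $|b_0|\le10^{-3}$. Then
$$\Pr(X\ge S/8)\ge\Pr(X_0\ge0.16)\ge1/e-0.16>1/5 .$$
Consequently,
$$\log\mathbb Ee^{-tX_+}\le-\tfrac15\big(1-e^{-tS/8}\big)\le-tS/50 .$$

The tail bound gives $\mathbb E|X_0|^k\le e\,k!$. Hence $\mathbb Ee^{aX_0}\le1+6a^2$ for $0\le a\le1/2$, and
$$\log\mathbb Ee^{tX}\le tS(0.002+24tS)\le tS/200 .\qquad∎$$

### A.2. Proof of (3.6)

Taking $p=x^*$ in the definition of $E_\psi$ gives the upper bound.

For the lower bound, let $p$ attain the minimum in $E_\psi(x)$. Since $\|\nabla E_f(x)\|^2\le2LE_f(x)$, we have $E_f(p)\le2E_f(x)+L\|p-x\|^2$. Therefore
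$$\tfrac\mu2\|p-x^*\|^2\le\mathcal L(p,\lambda^*)-F(x^*)=E_f(p)+B_\psi(p)\le2E(x).$$
Also $\|p-x\|^2\le E(x)/L\le E(x)/\mu$. The triangle inequality gives $\|x-x^*\|\le3\sqrt{E(x)/\mu}$. ∎
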